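# Privacy Profiles Determine the Randomness Complexity of High-Dimensional Noise Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many private random bits are needed to release a $d$-dimensional vector under a prescribed privacy profile $\delta(\varepsilon)$. The mechanism sees only the vector and must be private for every value of its public randomness. We show that the answer is about $\log_2(1/\delta(\kappa))$, where $\kappa$ is the budget that *pure* differential privacy would need for the same accuracy. The lower bound holds for all norms. On bounded inputs it is attained whenever the profile is positive and some additive noise meets the target, up to a constant factor in error, slack in the privacy parameters and additive logarithmic terms.

For the Euclidean norm we obtain sharp constants. Fix $s>\sigma$ and let $d\to\infty$. Reaching error $s\sqrt d$ with the full privacy curve of Gaussian noise of scale $\sigma$ takes $(1+o(1))\,d\sigma^2/(2s^2\ln 2)$ bits. Keeping only its Rényi guarantees up to order $\alpha$ takes $(1+o(1))(\alpha-1)\sqrt d/(s\ln 2)$ bits. In particular, $0.73$ bits per coordinate give the Gaussian privacy curve with arbitrarily small excess variance, whereas post-processing the Gaussian mechanism needs unboundedly many as the excess variance vanishes. Our constructions use the probabilistic method and are not practical as they stand.

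## 1 Introduction

Private model training adds Gaussian noise to billions of coordinates in every iteration (Abadi et al., 2016). The bits behind that noise must remain secret, which makes them expensive. Kalinin and Pagh (2026) reduce the expense with the *dithered Gaussian mechanism*, which samples a rounded Gaussian output directly. It keeps all guarantees of the Gaussian mechanism, even for a fixed value of its public randomness. At near-Gaussian accuracy it uses $\Theta(d)$ private bits in dimension $d$.

Under pure differential privacy, by contrast, $O(\log d)$ bits in total suffice for the optimal error on $d$ linear queries (Ghentiyala et al., 2026). The lower bound of Kalinin and Pagh is one-dimensional and does not explain this exponential gap. It leaves open how much randomness a replacement for the Gaussian mechanism needs, and how the answer depends on which guarantees it must keep.

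**Our contributions.** We answer both questions in the model of Kalinin and Pagh, where the mechanism receives only the value of the statistic and is private for every value of the public randomness. A privacy requirement is described by its profile $\delta(\varepsilon)$. An accuracy target has a cost $\kappa$ under pure differential privacy. Our main result is the formula

$$\text{private random bits}\;\approx\;\log_2\frac1{\delta(\kappa)} .$$

Theorems 2 and 4 make this precise for arbitrary norms, with a factor $2+\eta$ between the errors in the two directions and some slack in the other parameters. Theorem 6 gives a sharp version for the Euclidean norm, for every profile satisfied by a Gaussian mechanism that meets the accuracy target with a fixed margin.

The table lists the consequences for $\ell_2$-sensitivity $1$ and error $s\sqrt d$. Here $\sigma<s$ are fixed and $d\to\infty$. The first three rows concern inputs in a ball of radius between $d+1$ and $2^d$. The last concerns mean squared error on all of $\mathbb R^d$.

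| What is kept from Gaussian noise of scale $\sigma$ | Optimal number of private bits |
|---|---|
| One fixed pair $(\varepsilon,\delta)$ | $O(\log d)$ |
| Rényi privacy up to a fixed order $\alpha$ | $(1+o(1))\,\dfrac{(\alpha-1)\sqrt d}{s\ln 2}$ |
| Concentrated or Gaussian differential privacy | $(1+o(1))\,\dfrac{d\sigma^2}{2s^2\ln 2}$ |
| Being a post-processing of it | at least $\dfrac d2\log_2\dfrac{s^2}{s^2-\sigma^2}$ |

A linear number of private bits is therefore unavoidable for the full Gaussian privacy curve, while Rényi accounting obeys a square-root law. Post-processing is also not the cheapest way to obtain the Gaussian curve. At $1\%$ excess variance it needs more than $3.3$ bits per coordinate, and the optimum is below $0.72$. None of our upper bounds uses public randomness.

### 1.1 Related work

**Randomness complexity.** Canonne, Su and Vadhan (2025) showed that logarithmically many bits suffice for $d$ counting queries if the error may grow polynomially. Ghentiyala (2025) obtained a similar trade-off in polynomial time. Ghentiyala, Kamath, Kumar and Manurangsi (2026) removed the loss in error for pure privacy, using an exponential mechanism on a random periodic point set. These works do not determine the cost of Rényi, concentrated or Gaussian privacy. Our mechanisms also sample from random point sets. The density that the set must have is what the profile determines.

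**Geometry of privacy.** Volume lower bounds and $K$-norm noise are due to Hardt and Talwar (2010). We apply a volume argument only to outputs of large probability. To show that the resulting quantity is the right one for every norm, we use the proof of Plünnecke's inequality by Petridis (2012). The near-Gaussian behavior of high-dimensional radial noise was studied by Dong, Su and Zhang (2021) and by Joseph, Kulesza and Yu (2025).

**Simulation and coding.** Our sampling weights are a capped version of those in the Poisson private representation of Liu, Chen, Özgür and Li (2024). We fix the point set by a union bound, as in Newman (1991). The constant of half a nat per dimension also arises in lattice Gaussian coding (Ling and Belfiore, 2014). Our bound for post-processing follows the entropy-power argument of Oohama (1998).

## 2 Background

We write $\log$ for the binary logarithm, $|A|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. The standard Gaussian distribution function is $\Phi$.

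**Sensitivity and accuracy.** Let $K,B\subset\mathbb R^d$ be origin-symmetric convex bodies. The input is a vector $x=f(X)$, and $x,x'$ are *neighbors* if $x-x'\in K$. Unless stated otherwise, inputs range over $WK$ for some $W\ge d+1$. For integer $W$, these are the sums of $W$ vectors clipped to $K$.

For each value of the public randomness $U$, the mechanism $\mathcal M_U$ has a countable range in $\mathbb R^d$. All dependence on $x$ and $U$ is measurable. The mechanism is *$(B,\beta)$-accurate* if $\Pr[\mathcal M_U(x)-x\notin B]\le\beta$ for every $x$, where the probability includes $U$.

**Randomness complexity.** Following Kalinin and Pagh, the *private entropy* is
$$H(\mathcal M)=\sup_x\ \mathbb E_U\big[H(\mathcal M_U(x))\big].$$
It is within two bits of the expected number of private bits used by an optimal sampler (Knuth and Yao, 1976).

**Privacy profiles.** For distributions $P,Q$ with privacy loss $\ell=\ln(dP/dQ)$, put
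$$D_\varepsilon(P\|Q)=\sup_E\big(P(E)-e^\varepsilon Q(E)\big)=\mathbb E_P(1-e^{\varepsilon-\ell})_+ .$$
This is nonincreasing and $1$-Lipschitz in $\varepsilon$. A *profile* is a nonincreasing function $\delta:[0,\infty)\to[0,1]$ (Balle, Barthe and Gaboardi, 2018). We call $\mathcal M$ *$\delta$-private* if $\mathcal M_U$ is $(\varepsilon,\delta(\varepsilon))$-differentially private (DP) for every $U$ and every $\varepsilon\ge0$. We use the same privacy and accuracy terms for additive noise $x\mapsto x+Y$, whose range may be uncountable.

**Gaussian privacy.** At $\ell_2$-sensitivity $1$, Gaussian noise of scale $\sigma$ has the profile (Balle and Wang, 2018)
$$\delta_\sigma(\varepsilon)=\Phi\big(\tfrac1{2\sigma}-\varepsilon\sigma\big)-e^\varepsilon\Phi\big(-\tfrac1{2\sigma}-\varepsilon\sigma\big).$$
It is continuous, positive and strictly decreasing in $\sigma$, and
$$\ln(1/\delta_\sigma(\varepsilon))\sim\sigma^2\varepsilon^2/2\qquad(\varepsilon\to\infty).\tag{1}$$

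Two distributions are *$\mu$-GDP* if $\Phi^{-1}(P(E))\le\Phi^{-1}(Q(E))+\mu$ for all events $E$, and likewise with $P,Q$ exchanged. This is equivalent to $D_\varepsilon\le\delta_{1/\mu}(\varepsilon)$ in both directions for all $\varepsilon\ge0$. It implies that the Rényi divergence $R_a$ of every order $a>1$ is at most $a\mu^2/2$. A product of $\mu_j$-GDP pairs is $(\sum_j\mu_j^2)^{1/2}$-GDP. These facts are from Dong, Roth and Su (2022).

## 3 Randomness Complexity of a Privacy Profile

**Conceptual description.** A mechanism with few random bits puts most of its mass on outputs of large probability. On an output of probability at least $2\delta(\varepsilon)$, the $(\varepsilon,\delta(\varepsilon))$ guarantee is already a pure guarantee with budget $\varepsilon+\ln2$. If pure privacy cannot reach the accuracy target at that budget, most outputs must have smaller probability.

Conversely, suppose some noise satisfies the profile and is also purely private with budget $\lambda$. Replacing it by a random sample of about $1/\tau$ candidates changes its profile by about $\tau$. This matters only for $\varepsilon<\lambda$, because the profile stays zero beyond that point. We can therefore afford $\tau\approx\delta(\lambda)$.

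**The cost of pure privacy.** Both arguments lead to the quantity
$$\kappa=\kappa(K,B)=\inf\Big\{\ln\frac{|A+K|}{|A|}\;:\;A\subseteq B\text{ compact},\ |A|>0\Big\}.$$
The Brunn–Minkowski inequality gives
$$\kappa(K,RK)=d\ln(1+1/R).\tag{2}$$

Call a random vector *$\lambda$-pure* if it has a positive density $\nu$ with $\nu(y+v)\le e^\lambda\nu(y)$ for all $y\in\mathbb R^d$ and $v\in K$. Adding such a vector is $(\lambda,0)$-DP.

**Lemma 1.** *For every $\beta\in(0,1)$ there is a $(\kappa+\ln(1/\beta))$-pure vector $Y$ with $\Pr[Y\notin B]\le\beta$.*

**Lower bound.** The following bound holds however much public randomness is available.

**Theorem 2.** *Let $\beta\in(0,1/2)$ and $\kappa\ge\ln(6/\beta)$. Every $\delta$-private, $(B,\beta)$-accurate mechanism satisfies*
$$H(\mathcal M)\ \ge\ (1-2\beta)\log\frac1{2\,\delta\big(\kappa-\ln(6/\beta)\big)} .$$
*If the denominator is zero, no such mechanism exists.*

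The proof is in Appendix A. Its last sentence and Lemma 1 show that $\kappa$ is the cost of the accuracy target under pure privacy, up to an additive $O(\ln(1/\beta))$.

**Sampling from a sparse set.** Algorithm 1 turns continuous noise $Y$ into a discrete mechanism. It uses a parameter $\theta$, a finite net $\mathcal X\subset WK$ and a countable set $\Pi\subset\mathbb R^d\times(0,\infty)$. All three are fixed in advance and known to the adversary.

> **Algorithm 1: Sparsified noise addition**
>
> 1. Round the input to a point $x\in\mathcal X$. Let $\nu_x$ be the density of $x+(1+\theta)Y$.
> 2. Give each $(z,t)\in\Pi$ the weight $w_x(z,t)=\min\{1,\nu_x(z)/t\}^{1+\theta}$.
> 3. Sample $(z,t)$ with probability proportional to its weight, and return $z$.

The coordinate $t$ makes the likely candidates comparable in weight. As a result, the entropy does not depend on how uneven $\nu_x$ is.

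**Lemma 3.** *Let $Y$ be $\lambda$-pure, and suppose that adding $Y$ is $\delta_0$-private and $(B,\beta)$-accurate, where $B\supseteq K/W$. For all $\eta,\tau\in(0,1]$, some instance of Algorithm 1*

- *(a) is $((1+\eta)\lambda+\eta,\,0)$-DP;*
- *(b) is $((1+\eta)\varepsilon+\eta,\ (1+\eta)\delta_0(\varepsilon)+\tau)$-DP for every $\varepsilon\ge0$;*
- *(c) is $((1+\eta)B,\ (1+\eta)\beta+\tau)$-accurate;*
- *(d) has entropy at most $\log(1/\tau)+\log d+\log\log(W+\lambda)+O(1/\eta)$ on every input.*

**Upper bound.** We apply Lemma 3 to the sum of a given noise and the noise of Lemma 1.

**Theorem 4.** *Let $\delta$ be a positive profile, $B\supseteq K/W$, $\beta\in(0,1/2)$ and $\eta\in(0,1]$. Suppose some additive noise is $\delta$-private and $(B,\beta)$-accurate. Then there is a $((2+\eta)B,3\beta)$-accurate mechanism without public randomness that is $((1+\eta)\varepsilon+\eta,\,(1+\eta)\delta(\varepsilon))$-DP for every $\varepsilon\ge0$, and*
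$$H(\mathcal M)\ \le\ \log\frac1{\delta\big(\kappa+\ln(1/\beta)\big)}+O\Big(\log\frac d\beta+\log\log W+\frac1\eta\Big).$$

Appendix B proves Lemmas 1 and 3 and Theorem 4.

## 4 Replacing the Gaussian Mechanism

In this section $K$ is the Euclidean unit ball. The factor $2$ in Theorem 4 comes from adding two noise vectors, one for the profile and one for pure privacy. Here a single vector serves both purposes. Let $\chi_d\in[\sqrt{d-1},\sqrt d]$ be the expected norm of a standard Gaussian vector.

**Lemma 5.** *Let $Y$ have density proportional to $e^{-V(\|y\|)}$, where $V$ is continuously differentiable and $0\le V'\le\chi_d/s$. For all $x,x'$, the laws of $x+Y$ and $x'+Y$ are $(\|x-x'\|/s)$-GDP.*

For $V(r)=\chi_dr/s$, this noise is $(\chi_d/s)$-pure and has norm about $s\sqrt d$. By (2), its pure budget is asymptotically optimal for that error.

**Randomness complexity.** The next theorem has no slack in the profile or in the accuracy target.

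**Theorem 6.** *Fix $0<\sigma<s$ and $\zeta\in(0,1)$. The following holds for all sufficiently large $d$, all $W\ge d+1$ and all profiles $\delta\ge\delta_\sigma$. Let $H^*$ be the infimum of $H(\mathcal M)$ over $\delta$-private mechanisms with $\Pr[\|\mathcal M_U(x)-x\|>s\sqrt d\,]\le1/d$ for every input $x$. Then*
$$\Big(1-\frac2d\Big)\log\frac1{2\delta\big((1-\zeta)\sqrt d/s\big)}\ \le\ H^*\ \le\ \log\frac1{\delta\big((1+\zeta)\sqrt d/s\big)}+O(\log d+\log\log W).$$
*The upper bound needs no public randomness. The threshold on $d$ and the implied constant depend only on $\sigma,s,\zeta$.*

**Corollary 7.** *Fix $0<\sigma<s$, let $d+1\le W\le2^d$, and require the accuracy of Theorem 6. As $d\to\infty$, the optimal private entropy is*

- *(a) $(1+o(1))\,d\sigma^2/(2s^2\ln2)$ under $(1/\sigma)$-GDP, and also under concentrated privacy, meaning $R_a\le a/(2\sigma^2)$ for all $a>1$;*
- *(b) $(1+o(1))(\alpha-1)\sqrt d/(s\ln2)$ if $R_a\le a/(2\sigma^2)$ is required for $1<a\le\alpha$, where $\alpha>1$ is fixed;*
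- *(c) $O(\log d)$ under $(\varepsilon,\delta_\sigma(\varepsilon))$-DP for one fixed $\varepsilon$.*

Appendix C contains the proofs.

**Composition.** The costs in (a) and (b) cannot be amortized over a fixed number $T$ of iterations, even when all inputs are known in advance. To see this, apply Theorem 2 in dimension $dT$, with $K$ a product of $T$ unit balls, $B=s\sqrt d\,K$, $\beta=T/d$ and $W\ge dT+1$. Equation (2) gives $\kappa\sim T\sqrt d/s$. The composed profiles have $\ln(1/\delta(\varepsilon))\sim\sigma^2\varepsilon^2/(2T)$ in case (a) and $\ln(1/\delta(\varepsilon))\sim(\alpha-1)\varepsilon$ in case (b). Both lower bounds are asymptotically $T$ times the cost of one iteration.

**A mechanism with constant block length.** The rate in (a) can also be reached on unbounded inputs and for all sensitivities at once.

**Theorem 8.** *For all $0<\sigma<s$ and $\zeta>0$ there are an integer $m$ and a mechanism on $\mathbb R^m$, without public randomness, with the following property. If $m$ divides $d$, running it independently on each block of $m$ coordinates gives a mechanism $\mathcal M$ on $\mathbb R^d$ such that*

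- *(a) $\mathcal M(x)$ and $\mathcal M(x')$ are $(\|x-x'\|/\sigma)$-GDP for all $x,x'$;*
- *(b) $\mathbb E\|\mathcal M(x)-x\|^2\le s^2d$ and $\Pr[\|\mathcal M(x)-x\|>s\sqrt d\,]=O(1/d)$ for all $x$;*
- *(c) $H(\mathcal M)\le(1+\zeta)\,d\sigma^2/(2s^2\ln2)$.*

The proof is in Appendix D. Every analysis of the Gaussian mechanism that uses only its pairwise privacy curves applies to $\mathcal M$ unchanged. The sampling problem for one block does not depend on $d$, although it may be very large.

**The price of post-processing.** A mechanism that obtains its privacy by post-processing cannot match Theorem 8.

**Proposition 9.** *Let $s>\sigma$. Suppose $\mathcal M_U(x)$ is a randomized function of $U$ and $x+\mathcal N(0,\sigma^2I_d)$, and $\mathbb E\|\mathcal M_U(x)-x\|^2\le s^2d$ for all $x\in\mathbb R^d$. Then*
$$H(\mathcal M)\ge\frac d2\log\frac{s^2}{s^2-\sigma^2}.$$

The proof is in Appendix A. As $s\downarrow\sigma$ this bound diverges, while the rate in Theorem 8 can be taken arbitrarily close to $1/(2\ln2)\approx0.7213$ bits per coordinate.

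## 5 Conclusion and Future Directions

For high-dimensional noise addition, the randomness cost is governed by the privacy profile at the pure budget $\kappa$. In the Euclidean case $\kappa\approx\sqrt d/s$, far beyond the values of $\varepsilon$ that are usually reported. This is why privacy definitions that permit nearly the same error can need logarithmic, square-root or linear amounts of randomness.

The main open problem is to attain the square-root law in polynomial time. It would also be useful to find short explicit blocks that approach the rate of Theorem 8. Our lower bound does not cover mechanisms that inspect individual records, or privacy that holds only on average over the public randomness.

## A Lower Bounds

**Proof of Theorem 2.** Put $\varepsilon=\kappa-\ln(6/\beta)$ and $Q=(W-1)K$. Then $Q+K=WK$ and $|WK|\le e|Q|$.

Fix $U$ and write $p_z(x)=\Pr[\mathcal M_U(x)=z]$. Call $z$ *heavy* at $x$ if $p_z(x)\ge2\delta(\varepsilon)$. For $x\in Q$, let $g_z(x)=p_z(x)$ if $z$ is heavy at $x$ and $z-x\in B$, and let $g_z(x)=0$ otherwise. For a neighbor $x'$ of $x$, privacy gives $e^\varepsilon p_z(x')\ge p_z(x)-\delta(\varepsilon)$. Hence
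$$2e^\varepsilon p_z(x')\ge g_z(x).$$

For $t>0$ let $A_t=\{x\in Q:g_z(x)>t\}$. This set lies in a translate of $B$, and $\{x'\in WK:2e^\varepsilon p_z(x')>t\}$ contains $A_t+K$. Applying the definition of $\kappa$ to compact subsets of $A_t$ shows that the latter set has measure at least $e^\kappa|A_t|$. Integration over $t$ gives
$$2e^\varepsilon\int_{WK}p_z\ \ge\ e^\kappa\int_Qg_z .$$
Summing over $z$, we obtain
$$\frac1{|Q|}\int_Q\sum_zg_z\ \le\ 2e^{1+\varepsilon-\kappa}\ <\ \beta .$$

Now let $U$ be random and let $x$ be uniform in $Q$. The output is both accurate and heavy with probability at most $\beta$. It is inaccurate with probability at most $\beta$. So with probability at least $1-2\beta$ it is not heavy, which is impossible if $\delta(\varepsilon)=0$. Otherwise each such output has $\log(1/p_z(x))>\log(1/(2\delta(\varepsilon)))$. The variable $\log(1/p_z(x))$ is nonnegative and has expectation at most $H(\mathcal M)$, which proves the bound. ∎

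**Proof of Proposition 9.** We may assume $H(\mathcal M)<\infty$. Draw the input as $X\sim\mathcal N(0,PI_d)$. Let $X'$ be its noisy version, and let $Z$ consist of $U$ and the output. Then $X\to X'\to Z$ is a Markov chain. Write $h$ for differential entropy in bits. Since $h(X')\ge h(X)$,
$$H(\mathcal M)\ge I(X';Z\mid X)=I(X';Z)-I(X;Z)\ge h(X\mid Z)-h(X'\mid Z).$$

Put $\rho=P/(P+\sigma^2)$. The vector $X-\rho X'$ has law $\mathcal N(0,\rho\sigma^2I_d)$ and is independent of $(X',Z)$. Apply the entropy-power inequality for each value of $Z$, and average using the convexity of $u\mapsto\log(2^u+c)$. This gives
$$2^{2h(X|Z)/d}\ge\rho^2\,2^{2h(X'|Z)/d}+2\pi e\rho\sigma^2 .$$
By the error bound, the left side is at most $2\pi es^2$. Therefore
$$h(X\mid Z)-h(X'\mid Z)\ge\frac d2\log\frac{\rho^2}{1-\rho\sigma^2/s^2}.$$
Let $P\to\infty$. ∎

## B Upper Bound for General Norms

**Proof of Lemma 1.** Let $K^\circ$ be the interior of $K$. For compact $A$, the set $A+K^\circ$ has positive lower density at every point of $A+K$. The Lebesgue density theorem therefore gives $|A+K^\circ|=|A+K|$.

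*The infimum is attained.* Take a minimizing sequence $A_n$. After passing to a subsequence, it converges in Hausdorff distance to a compact set $A\subseteq B$. Then $|A|\ge\limsup|A_n|$, which is positive because $|A_n+K|\ge|K|$. For each $r\in(0,1)$ we eventually have $A+rK\subseteq A_n+K$. Thus $|A+K|=|A+K^\circ|\le\liminf|A_n+K|$, and so $|A+K|=e^\kappa|A|$.

*Growth of $A+jK$.* We follow Petridis. Let $C$ be finite, let $c$ be a further point, and put $A'=A\cap(A+C-c)$. Adding $c$ to $C$ increases $|A+C|$ by exactly $|A|-|A'|$. Since $A'+c+K\subseteq A+C+K$, it increases $|A+C+K|$ by at most
$$|A+K|-|A'+K|\le e^\kappa(|A|-|A'|).$$
By induction, $|A+C+K|\le e^\kappa|A+C|$ for all finite $C$. The same holds for compact $C$, because every compact subset of $A+C+K^\circ$ is covered by finitely many sets $A+c+K^\circ$. Taking $C=(j-1)K$ and iterating yields $|A+jK|\le e^{j\kappa}|A|$.

*The noise.* Put $\lambda=\kappa+\ln(1/\beta)$, and let $j(y)$ be the least integer $j\ge0$ with $y\in A+jK$. The integral of $e^{-\lambda j(y)}$ over $A$ is $|A|$. Its integral outside $A$ is at most $\sum_{j\ge1}\beta^j|A|=\beta|A|/(1-\beta)$. After normalization it is a density with mass at most $\beta$ outside $A$. A shift by an element of $K$ changes $j(y)$ by at most $1$, so the density is $\lambda$-pure. ∎

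We need a standard concentration bound.

**Lemma 10.** *Let $\Pi$ be a Poisson process, let $g$ take values in $[0,1]$, and suppose $\Sigma=\sum_{\pi\in\Pi}g(\pi)$ has finite mean $\bar\Sigma$. For $\theta\in(0,1]$ and $h>0$,*
$$\Pr\big[|\Sigma-\bar\Sigma|\ge\theta\bar\Sigma+h\big]\le2e^{-\theta h}.$$

*Proof.* For $|u|\le1$ we have $e^{ug}-1\le(u+u^2)g$. Campbell's formula gives $\mathbb Ee^{u\Sigma}\le e^{(u+u^2)\bar\Sigma}$. Apply Markov's inequality with $u=\pm\theta$. ∎

**Proof of Lemma 3.** Put $\theta=\eta/10$ and $a=1+\theta$. Choose $\mathcal X$ so that the rounding error lies in $\frac\theta{2W}K$. The usual packing bound allows $n=\#\mathcal X\le(1+4W^2/\theta)^d$.

Call $x,x'\in\mathcal X$ *adjacent* if $x-x'\in aK$. Neighboring inputs round to adjacent points. For adjacent points, $\ell=\ln(\nu_x/\nu_{x'})$ satisfies $|\ell|\le\lambda$, and $D_\varepsilon(\nu_x\|\nu_{x'})\le\delta_0(\varepsilon)$.

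*Expected weights.* Direct integration gives
$$\int_0^\infty w_x(z,t)\,dt=\frac a\theta\,\nu_x(z),\qquad\int_0^\infty w_x(z,t)\ln\frac1{w_x(z,t)}\,dt=\frac a{\theta^2}\,\nu_x(z).$$
The number $\ln(w_x/w_{x'})$ lies between $0$ and $a\ell$. Using $1-u^a\le a(1-u)$, we get for $\varepsilon\ge0$
$$(w_x-e^{a\varepsilon}w_{x'})_+\le w_x\big(1-e^{a(\varepsilon-\ell)}\big)_+\le a\,w_x(1-e^{\varepsilon-\ell})_+ .\tag{3}$$

Let $\Pi$ be a Poisson process of intensity $N\theta/a$ on $\mathbb R^d\times(0,\infty)$, with $N$ chosen below. Each function in the following table takes values in $[0,1]$.

| Function | Mean of its sum over $\Pi$ |
|---|---|
| $w_x$ | $N$ |
| $w_x\ln(1/w_x)$ | $N/\theta$ |
| $w_x\mathbf 1[z-x\notin aB]$ | at most $N\beta$ |
| $(w_x-e^{a\varepsilon}w_{x'})_+$ | at most $Na\,\delta_0(\varepsilon)$ |

*Choice of $\Pi$.* Consider these functions for all $x\in\mathcal X$, all adjacent pairs, and all multiples $\varepsilon$ of $\theta$ in $[0,\lambda)$. There are at most $J=3n+n^2(1+\lambda/\theta)$ of them. For $\varepsilon\ge\lambda$ the last function vanishes, by (3).

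Set $N=\ln(4J)/(\theta^2\tau)$. By Lemma 10 and a union bound, there is a realization of $\Pi$ in which every sum differs from its mean $\bar\Sigma$ by at most $\theta\bar\Sigma+\theta\tau N$. Fix this realization. The normalizers $Z_x=\sum_\Pi w_x$ lie in $[(1-2\theta)N,(1+2\theta)N]$, so $Z_x/Z_{x'}\le e^{5\theta}$. Write $p_x=w_x/Z_x$. Discarding $t$ is post-processing and cannot increase entropy, so it suffices to analyze $p_x$.

*Privacy.* For adjacent points, $p_x/p_{x'}\le e^{a\lambda+5\theta}$, which proves (a). For (b), round $\varepsilon$ up to a multiple $\bar\varepsilon$ of $\theta$. Then $\varepsilon'=(1+\eta)\varepsilon+\eta\ge a\bar\varepsilon+5\theta$, and
$$D_{\varepsilon'}(p_x\|p_{x'})\le\frac1{Z_x}\sum_\Pi(w_x-e^{a\bar\varepsilon}w_{x'})_+\le\frac{a^2\delta_0(\varepsilon)+\theta\tau}{1-2\theta}\le(1+\eta)\delta_0(\varepsilon)+\tau .$$

*Error bound.* The probability that $z-x\notin aB$ is at most $(a\beta+\theta\tau)/(1-2\theta)\le(1+\eta)\beta+\tau$. The rounding error lies in $\frac\theta2B$. This proves (c).

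*Entropy.* Measured in nats, the entropy of $p_x$ is
$$\ln Z_x+\frac1{Z_x}\sum_\Pi w_x\ln\frac1{w_x}\le\ln(2N)+\frac2\theta .$$
Since $\ln(4J)=O(d\ln((W+\lambda)/\theta))$, this proves (d). ∎

**Proof of Theorem 4.** Let $Y_0$ be the given noise. Let $Y_1$ be an independent vector from Lemma 1, and put $\lambda=\kappa+\ln(1/\beta)$. The sum $Y_0+Y_1$ is $\lambda$-pure. Adding it is $\delta$-private, by post-processing, and $(2B,2\beta)$-accurate.

Apply Lemma 3 with $\eta/3$ in place of $\eta$ and with $\tau=\frac\eta3\min\{\beta,\delta(\lambda)\}$. Privacy follows from (a) when $\varepsilon\ge\lambda$. When $\varepsilon<\lambda$ it follows from (b), because $\tau\le\frac\eta3\delta(\varepsilon)$. Part (c) gives the accuracy. Part (d) gives the entropy bound, since $K/W\subseteq B$ implies $\kappa\le d\ln(1+W)$. ∎

## C The Euclidean Case

For a standard Gaussian $G$, define
$$\psi_s(t)=\mathbb E(G/s-t)_+=\Phi'(st)/s-t\,\Phi(-st).$$
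This function is continuous, positive and strictly decreasing in both $s$ and $t$. Moreover, $\ln(1/\psi_s(t))\sim s^2t^2/2$ as $t\to\infty$.

**Lemma 11.** *Let $p_u$, $u\in[0,r]$, be positive densities with respect to a fixed measure. Suppose $\ln p_u(z)$ is Lipschitz in $u$, uniformly in $z$. Suppose also that for each $u$ the score $S_u=\partial_u\ln p_u$ exists almost everywhere and satisfies $\mathbb E_{p_u}(S_u-t)_+\le\psi_s(t)$ for all real $t$. Then $\Phi^{-1}(p_r(E))\le\Phi^{-1}(p_0(E))+r/s$ for every event $E$.*

*Proof.* Put $q(u)=p_u(E)$. The distributions have the same null sets, so we may assume $0<q<1$. By dominated convergence, for every $t$,
$$q'=\mathbb E[S_u\mathbf 1_E]\le tq+\psi_s(t).$$
At $t=-\Phi^{-1}(q)/s$ the right side equals $\Phi'(\Phi^{-1}(q))/s$. Hence $\Phi^{-1}(q)$ has derivative at most $1/s$. ∎

**Proof of Lemma 5.** When the input moves in a unit direction $v$, the score is
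$$S_v(Y)=V'(\|Y\|)\,\langle\omega,v\rangle,\qquad\omega=Y/\|Y\|.$$
The direction $\omega$ is uniform and independent of $\|Y\|$. A standard Gaussian vector has conditional mean $\chi_d\,\omega$ given that its direction is $\omega$. Jensen's inequality therefore gives $\mathbb E(c\langle\omega,v\rangle-t)_+\le\mathbb E(cG/\chi_d-t)_+$ for $c\ge0$. Conditioning on $\|Y\|$, we obtain
$$\mathbb E(S_v(Y)-t)_+\le\psi_s(t)\qquad\text{for all real }t.\tag{4}$$
Apply Lemma 11 to the segment between $x$ and $x'$, in both directions. ∎

**Proof of Theorem 6.** By (2), $\kappa=\sqrt d/s-O(1)$. For large $d$ we have $\kappa-\ln(6d)\ge(1-\zeta)\sqrt d/s$. Theorem 2 with $\beta=1/d$ then gives the lower bound.

For the upper bound, choose $s_0\in(\sigma,s)$ with $s/s_0<1+\zeta$. Then choose $\eta\in(0,1)$ so small that $(1+\eta)s_0<s$, that $(1+\eta)s/s_0<1+\zeta$, and that
$$(1+\eta)\delta_{s_0}(\varepsilon)\le(1-\eta)\,\delta_\sigma\big((1+\eta)\varepsilon+\eta\big)\quad\text{for all }\varepsilon\ge0,\tag{5}$$
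$$(1+\eta)\delta_{s_0}(0)+\eta\le(1-\eta)\,\delta_\sigma(\eta).\tag{6}$$
To see that this is possible, fix $\eta_1\in(0,1)$ with $(1+\eta_1)\sigma<s_0$. By (1), inequality (5) holds for $\eta_1$ and all $\varepsilon$ beyond some $\varepsilon_1$. By monotonicity it holds there for all $\eta\le\eta_1$. For small $\eta$, inequality (5) on $[0,\varepsilon_1]$ and inequality (6) follow from $\delta_{s_0}<\delta_\sigma$ and uniform continuity.

Let $Y$ have density proportional to $e^{-\lambda\|y\|}$, where $\lambda=\chi_d/s_0$. It is $\lambda$-pure, and adding it is $\delta_{s_0}$-private by Lemma 5. Its norm is a sum of $d$ independent exponential variables, with total mean $d/\lambda=(1+o(1))s_0\sqrt d$. So $\|Y\|>s\sqrt d/(1+\eta)$ with probability $e^{-\Omega(d)}\le1/(4d)$.

Put $\lambda'=(1+\zeta)\sqrt d/s$, which is at least $(1+\eta)\lambda+\eta$ for large $d$. Apply Lemma 3 with $\tau=\min\{1/(2d),\eta\,\delta(\lambda')\}$. Parts (c) and (d) give the required accuracy and entropy. It remains to check that $D_{\varepsilon'}\le\delta(\varepsilon')$ on neighboring inputs.

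- If $\varepsilon'\ge\lambda'$, then $D_{\varepsilon'}=0$ by (a).
- If $\eta\le\varepsilon'<\lambda'$, then (b) and (5) give $D_{\varepsilon'}\le(1-\eta)\delta_\sigma(\varepsilon')+\tau\le\delta(\varepsilon')$.
- If $\varepsilon'<\eta$, then (b) and (6) give $D_{\varepsilon'}\le D_\eta+\eta\le(1-\eta)\delta_\sigma(\eta)+\tau\le\delta(\varepsilon')$. ∎

**Proof of Corollary 7.** In parts (a) and (b) we apply Theorem 6 and then let $\zeta\downarrow0$.

(a) The upper bound follows from (1), taking $\delta=\delta_\sigma$. GDP implies the stated concentrated guarantee. With $\rho=1/(2\sigma^2)$, that guarantee implies $D_\varepsilon\le e^{-(\varepsilon-\rho)^2/(4\rho)}$ for $\varepsilon\ge\rho$ (Bun and Steinke, 2016). This profile has the same asymptotics as (1), which gives the lower bound.

(b) The guarantee at order $\alpha$ implies $D_\varepsilon\le e^{-(\alpha-1)(\varepsilon-\alpha\rho)}$ (Mironov, 2017). This gives the lower bound.

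For the upper bound, fix $\sigma'\in(\sigma,s)$ and $\alpha'>\alpha$. Use Theorem 6 with $\sigma'$ and the profile $\min\{1,\delta_{\sigma'}(\varepsilon)+ce^{-(\alpha'-1)\varepsilon}\}$, for a small constant $c>0$. Taylor's formula for $u^a$ at $u=1$ shows that mutually absolutely continuous distributions satisfy
$$e^{(a-1)R_a(P\|Q)}=1+a(a-1)\int_0^\infty\Big(e^{(a-1)\varepsilon}D_\varepsilon(P\|Q)+e^{-a\varepsilon}D_\varepsilon(Q\|P)\Big)d\varepsilon .$$
Comparing with the same identity for Gaussians, we get for $1<a\le\alpha$
$$e^{(a-1)R_a}\le e^{a(a-1)/(2\sigma'^2)}+a(a-1)\,c\Big(\frac1{\alpha'-\alpha}+1\Big).$$
This is at most $e^{a(a-1)/(2\sigma^2)}$ once $c\big(\frac1{\alpha'-\alpha}+1\big)\le\frac1{2\sigma^2}-\frac1{2\sigma'^2}$. The entropy is at most $(1+\zeta)(\alpha'-1)\sqrt d/(s\ln2)+O(\log d)$. Let $\alpha'\downarrow\alpha$.

(c) Use the profile that equals $1$ below $\varepsilon$ and $\delta_\sigma(\varepsilon)$ from $\varepsilon$ onward. ∎

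## D The Block Mechanism

**Proof of Theorem 8.** Choose $s_0>\sigma$ and $\theta>0$ with $(1+\theta)s_0<s$ and $(1+\theta)/s_0^2<(1+\zeta)/s^2$. Until the last step, asymptotic notation refers to $m\to\infty$. Put
$$\lambda=\chi_m/s_0,\qquad R=(1+\theta)m/\lambda,\qquad\tau=e^{-(1+\theta)\sigma^2\lambda^2/2}.$$

*Continuous noise.* Define $V(0)=0$ and $V'(r)=\lambda\min\{1,\lambda(r-R)_+\}$. Put $w(y)=e^{-V(\|y\|)}$, and let $Y\in\mathbb R^m$ have density proportional to $w$.

For $u=\lambda(r-R)_+$ we have $u-\frac12\le V(r)\le u$ and $r^{m-1}\le R^{m-1}e^{u/(1+\theta)}$. Also $\int_0^\infty r^{m-1}e^{-V}dr\ge R^m/m\ge R^{m-1}/\lambda$. Hence $\lambda(\|Y\|-R)_+$ has density at most $e^{1/2-\theta u/(1+\theta)}$ at each $u>0$. It follows that
$$\mathbb EV(\|Y\|)=O(1),\qquad\mathbb E\|Y\|^2\le(1+o(1))(1+\theta)^2s_0^2\,m.\tag{7}$$
The function $S_v(y)=V'(\|y\|)\langle y/\|y\|,v\rangle$ is bounded by $\lambda$ in absolute value and is $O(m)$-Lipschitz in $y$. The variable $S_v(Y)$ has mean zero and satisfies (4) with $s_0$ in place of $s$.

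*The point set.* Put $q=m^2$ and $N=m^6/\tau$. Draw a Poisson process of intensity $N/\int w$ on $[0,q)^m$, and extend it periodically to a set $\mathcal C$. On input $x$, output $z\in\mathcal C$ with probability $w(z-x)/Z(x)$, where $Z(x)=\sum_{z\in\mathcal C}w(z-x)$. Write $\hat{\mathbb E}_x$ for expectation over the resulting error $y=z-x$.

Consider the test functions
$$\varphi(y)=1,\qquad V(\|y\|),\qquad\|y\|^2,\qquad(S_v(y)-t)_+\quad(\|v\|=1,\ |t|\le\lambda).$$
We claim that for some $\mathcal C$, all $x$ and all these $\varphi$ satisfy
$$N/2\le Z(x)\le2N,\qquad\hat{\mathbb E}_x\varphi\le(1+O(1/m))\,\mathbb E\varphi(Y)+O(\tau).\tag{8}$$

Each product $w\varphi$ is $O(m)$ everywhere, and is at most $e^{-\lambda\|y\|/2}$ when $\|y\|\ge q/2$. For $y\in[-q/2,q/2]^m$ and $k\in\mathbb Z^m$ with $\|k\|_\infty=j\ge1$, we have $\|y+qk\|\ge qj/2$. There are at most $3^{jm}$ such $k$. Thus the periodic sum $\sum_k(w\varphi)(y+qk)$ is at most $m^2$ for large $m$.

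Apply Lemma 10 to this sum divided by $m^2$, with relative error $1/m$. For fixed $x$ and $\varphi$, except with probability $2e^{-m^3}$,
$$\Big|\frac1N\sum_{z\in\mathcal C}(w\varphi)(z-x)-\mathbb E\varphi(Y)\Big|\le\frac{\mathbb E\varphi(Y)}m+\tau .$$
Since $\ln(1/\tau)=O(m)$, the parameters $(x\bmod q,v,t)$ have a net of mesh $h=\tau/m$ and size $e^{O(m^2)}$. Fix $\mathcal C$ so that the inequality holds throughout the net.

Moving to the nearest net point changes each weight by a factor of at most $e^{\lambda h}$. It changes each value of $\varphi$ by at most a factor $1+h$ and an additive $O(mh)=O(\tau)$. Dividing by the estimate for $\varphi=1$ proves (8).

*Privacy.* The logarithms of the output probabilities are differentiable and $2\lambda$-Lipschitz in $x$. The score in direction $v$ is $\tilde S_v=S_v-\hat{\mathbb E}_xS_v$. Applying (8) with $t=-\lambda$ to $v$ and $-v$ gives $|\hat{\mathbb E}_xS_v|\le b$ for some $b=O(m^{-1/2})$.

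We show that $\hat{\mathbb E}_x(\tilde S_v-t)_+\le\psi_\sigma(t)$ for every real $t$. For $t\ge\lambda+b$ the left side is zero. For $0\le t<\lambda+b$, inequalities (8) and (4) give
$$\hat{\mathbb E}_x(\tilde S_v-t)_+\le(1+O(1/m))\,\psi_{s_0}(t-b)+O(\tau).$$
The ratio $\psi_{s_0}(t)/\psi_\sigma(t)$ is continuous and below $1$, and $\psi_{s_0}(t-1)/\psi_\sigma(t)\to0$ as $t\to\infty$. So there is a constant $c>0$ such that, for large $m$, the first term is at most $(1-c)\psi_\sigma(t)$ for all $t\ge0$. The second term is at most $c\,\psi_\sigma(t)$, because $\tau=o(\psi_\sigma(\lambda+b))$.

For $t<0$, use the identity $\mathbb E(S-t)_+=-t+\mathbb E(-S+t)_+$, valid for every mean-zero $S$, and the bound just proved for the direction $-v$. Lemma 11 now shows that each pair $x,x'\in\mathbb R^m$ gives $(\|x-x'\|/\sigma)$-GDP outputs.

*Error and entropy.* By (7) and (8), for large $m$ the mean squared error is at most $s_1^2m$, for some constant $s_1<s$. The entropy in nats is
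$$\ln Z(x)+\hat{\mathbb E}_xV\le\frac{(1+\theta)\sigma^2m}{2s_0^2}+O(\ln m)\le\frac{(1+\zeta)\sigma^2m}{2s^2}.$$

*Combining blocks.* Fix such an $m$. The product rule for GDP gives (a). Entropies and squared errors add over the independent blocks, which gives (c) and the first part of (b). The set $\mathcal C$ is periodic and $w$ decays exponentially, so the fourth moment of a block's error is bounded uniformly in $x$. Since $s_1<s$, Chebyshev's inequality gives the second part of (b). ∎
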